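\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hb}{\hat\beta}
\newcommand{\bo}{\beta^{o}}
\newcommand{\Om}{\Omega^{p}_{s,a}}

\title{Oracle inference without support recovery:\\ a sharp signal threshold under sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the nonzero entries of an $s$-sparse vector in $\R^p$ must be for an estimator to match least squares on the true support, both in squared error and in every linear contrast of the active coefficients. We consider estimators whose sup-norm error has the usual order $\sigma\sqrt{\log p}$, where $\sigma$ is the noise level, and assume that $\log s$ and $\log(p/s)$ grow faster than $(\log\log p)^4$. In the Gaussian sequence model the critical size is
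\[
\sigma\sqrt{2\log(p/s)}+\frac{2}{\pi}\,\sigma\sqrt{\log s},
\]
up to an arbitrarily small multiple of $\sigma$. This is well below the threshold for exact support recovery. Least squares after model selection, or with a monotone penalty, cannot do better than the constant $1$ in place of $2/\pi$. The optimal rule adds a uniformly small correction to hard thresholding. The same threshold holds in linear regression with isotropic sub-Gaussian design, Gaussian noise and $n\ge s(\log p)^7$. There the upper bound extends to sub-Gaussian noise and to unknown $s$ and $\sigma$.
\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}

The data in this paper come either from the Gaussian sequence model
\begin{equation}\label{seq}
Y=\beta+\sigma\xi
\end{equation}
in $\R^p$, or from the linear regression
\begin{equation}\label{reg}
Y=X\beta+\sigma\xi .
\end{equation}
The design $X\in\R^{n\times p}$ is scaled to have columns of norm about one. The noise $\xi$ is independent of $X$, and it is standard Gaussian everywhere except in Theorem~\ref{th:reg}. Write $S_\beta$ for the support of $\beta$. Following Ndaoud \cite{N19}, we fix both the sparsity and the scale of the signal:
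\[
\Om=\{\beta\in\R^p:\ |S_\beta|\le s,\ \ |\beta_j|\ge a\text{ for all }j\in S_\beta\}.
\]

Our benchmark is the oracle $\bo$, the least squares estimator on $S_\beta$. In model \eqref{seq} its maximal squared risk is $\sigma^2s$, while the minimax risk over all $s$-sparse vectors is asymptotically $2\sigma^2s\log(p/s)$ \cite{DJHS}. Matching the oracle risk is called \emph{exact estimation} in \cite{N19}. That paper shows it to be possible once $a/\sigma$ exceeds $\sqrt{2\log(p/s)}$ by a term of order $\sqrt{\log\log(p/s)}$. For $s\gg\log p$, this happens before the support can be recovered.

A small risk is only part of what the oracle offers. The errors $c^\top(\bo-\beta)$ of its contrasts are centered Gaussian variables, and this yields tests and confidence intervals. Reproducing this distribution is the aim of the oracle property of Fan and Li \cite{FL}. Exact estimation does not guarantee it, because missing $m$ active coordinates can shift a normalized contrast by $ma/\sqrt s$. We therefore study the two requirements together. Let $\mathcal C_\beta$ be the set of unit vectors supported on $S_\beta$.

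\begin{definition}
An estimator $\hb$ achieves \emph{oracle inference} on $\Theta\subseteq\Om$ if, uniformly over $\beta\in\Theta$ and $c\in\mathcal C_\beta$,
\begin{gather}
\|\hb-\bo\|^2=o_P(\sigma^2s),\qquad \|\hb-\beta\|_\infty=O_P(\sigma\sqrt{\log p}),\tag{E}\label{E}\\
c^\top(\hb-\bo)=o_P(\sigma).\tag{N}\label{N}
\end{gather}
\end{definition}

The contrast $c$ is arbitrary but does not depend on the data. Each line is easy to satisfy alone. In model \eqref{seq}, the estimator $Y$ satisfies \eqref{N}, and hard thresholding satisfies \eqref{E} at the scale of exact estimation. We address three questions.
\begin{itemize}
\item What is the smallest scale $a$ at which \eqref{E} and \eqref{N} hold together? Must the support be recovered?
\item Is it optimal to select variables and then fit them?
\item Can the optimal scale be reached in regression, without Gaussian noise and without knowing $s$ or $\sigma$?
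\end{itemize}
All limits are taken as $p\to\infty$. Our main regime is
\begin{equation}\label{R}
\frac{\log s\wedge\log(p/s)}{(\log\log p)^4}\to\infty,\tag{R}
\end{equation}
which includes $s\asymp p^\vartheta$ for every $\vartheta\in(0,1)$. The Appendix contains the proofs.

\medskip\noindent{\bf Notation.} We set
\[
t^*=\sqrt{2\log(p/s)},\qquad a^*=\sigma\Big(t^*+\frac2\pi\sqrt{\log s}\Big).
\]
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $\ell_q$ norm of a vector or the $L^q$ norm of a function. We write $X_j$ for the $j$th column of $X$, $v_S$ for the restriction of $v$ to $S$, and $x\wedge y$ for the minimum. The standard normal density is $\varphi$, and $\zeta$ is a standard normal variable. The value of the constant $C>0$ may change between occurrences.

\subsection{Related literature}

\begin{itemize}
\item The closest work is \cite{N19}, which introduced the scaled minimax risk and separated exact estimation from exact recovery. The threshold for exact recovery comes from \cite{BNST}. Oracle risk bounds in regression under restricted isometry are given in \cite{N20,HTP}. These results do not give \eqref{N} below the recovery threshold.
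\item The oracle property has been proved for concave and adaptive penalties \cite{FL,Zou}, including contrasts of a growing number of coefficients \cite{FP,FLv}. There, normality is derived after selection consistency. Without a lower bound on the signal, such limits are not uniform \cite{LP}.
\item The bias of convex penalties persists for strong signals \cite{Bellec}. For $s\ll\sqrt p$ and no condition on the scale, \cite{DSH} shows that a sufficiently small bias forces a polynomially inflated variance.
\item Over all $s$-sparse vectors, the minimax squared risk for $\sum_j\beta_j$ has order $\sigma^2s^2\log(1+p/s^2)$ \cite{CCT}. The oracle risk is $\sigma^2s$.
\item Our proofs use the classical duality between estimators of small bias and nearly indistinguishable priors \cite{DL,CL,PW}. We solve the resulting extremal problem with an outer function \cite{Koosis}. The integral that produces $2/\pi$ is an instance of Bode's gain--phase relation \cite{Bode}.
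\end{itemize}

\subsection{Main contribution}

Under \eqref{R}, we prove that $a^*$ is the threshold for oracle inference in model \eqref{seq}. For every fixed $\epsilon>0$, oracle inference on $\Om$ is possible if $a\ge a^*+\epsilon\sigma$ and impossible if $a\le a^*-\epsilon\sigma$.

We also find the threshold for the usual methods. In model \eqref{seq}, call $\hb$ a \emph{shrinkage rule} if each $\hb_j$ lies between $0$ and $Y_j$. This covers least squares after any selection procedure. It also covers least squares with any penalty that is a nondecreasing function of $|b_1|,\dots,|b_p|$, such as Lasso, SLOPE, SCAD, MCP and best subset selection. The picture is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Task & Critical value of $a/\sigma$\\
\hline
Exact estimation \cite{N19} & $\sqrt{2\log(p/s)}+O(\sqrt{\log\log(p/s)})$\\
Oracle inference (this paper) & $\sqrt{2\log(p/s)}+\frac2\pi\sqrt{\log s}$\\
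Oracle inference by shrinkage rules (this paper) & $\sqrt{2\log(p/s)}+\sqrt{\log s}$\\
Exact support recovery \cite{BNST} & $\sqrt{2\log(p-s)}+\sqrt{2\log s}$\\
\hline
\end{tabular}
\end{center}
For $s\asymp p^\vartheta$ the four values differ at leading order. Just above $a^*$, our estimator can miss about $s^{1-2/\pi^2}\approx s^{0.80}$ active coordinates, and every shrinkage rule satisfying \eqref{E} has a contrast that is off by about $s^{0.30}$ standard deviations. Our estimator nevertheless satisfies \eqref{N}. It moves each selected coordinate by $o(\sigma)$, and these moves compensate for the missed coordinates in any given contrast.

The phenomenon is not tied to the sequence model. The lower bound holds for all normalized designs with bounded upper sparse eigenvalues. The upper bound holds for isotropic sub-Gaussian designs and sub-Gaussian noise when $n\ge s(\log p)^7$, adaptively to the sparsity and the noise level.

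The constant $2/\pi$ is proved optimal among estimators with controlled sup-norm error. With no restriction on the estimator we prove only a weaker bound, for the sum of the coordinates (Proposition~\ref{pr:sum}).

\section{Lower bounds for oracle inference}

To describe all scales between $\sigma t^*$ and $a^*$, we use a parameter $\omega$, a margin $\epsilon$ and a tolerance $M$. They may depend on $p$, subject to
\begin{equation}\label{A}
\omega\le\sqrt{\log s},\qquad 0<\epsilon\le\frac{\omega\wedge t^*}{10},\qquad M\ge\log p,\qquad \frac{\epsilon^{3/2}\omega^{1/2}\wedge\epsilon t^*}{\log M}\to\infty.\tag{A}
\end{equation}
The corresponding size of the error in a contrast is
\[
\Phi(\omega)=\sqrt s\,e^{-\omega^2/2}\ge1.
\]
The main example is $\omega=\sqrt{\log s}$, with $\epsilon$ fixed and $M$ a power of $\log p$. Then $\Phi(\omega)=1$, and \eqref{A} follows from \eqref{R}.

The lower bound rests on an analytic fact. After Gaussian smoothing, a signed density on $[0,\infty)$ with total variation about $e^{\omega^2/2}$ can imitate a unit mass at $-2\omega/\pi$.

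\begin{lemma}\label{lem:ghost}
There are absolute constants $C,c_0>0$ with the following property. Let $0<\epsilon\le\omega$, $\epsilon^{3/2}\omega^{1/2}\ge C$ and $d=2\omega/\pi$. Then there is a real function $g$ vanishing on $(-\infty,0)$ such that $\|g\|_1\le C\omega^2e^{\omega^2/2}$ and $g*\varphi=f_0+f_1$, where $f_0$ vanishes outside $[-d,-d+\epsilon]$ and
\begin{gather*}
\int f_0=1,\qquad \int xf_0(x)\,dx=-d+\frac\epsilon2,\qquad \|f_1\|_1\le C\omega^2e^{-c_0\epsilon^{3/2}\omega^{1/2}},\\
\|f_0\|_\infty+\|f_1\|_\infty\le C\omega,\qquad \|xf_1\|_2\le C\omega^3 .
\end{gather*}
\end{lemma}

We draw the active coordinates from a shift of $|g|$ and split them into two groups according to the sign of $g$. The observations from the two groups differ in distribution essentially only below $\sigma t^*$, where they are outnumbered by null coordinates. The difference between the two group totals is the difficult contrast.

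The argument works for any design such that, for all $j$,
\begin{equation}\label{D}
\|X_j\|\le1+\frac1{\log p},\qquad \big|\{k:\ |X_j^\top X_k|>(\log p)^{-4}\}\big|\le s.\tag{D}
\end{equation}
Under \eqref{A}, the second condition follows from the first for large $p$ if the submatrices $X_J$ with $|J|=s$ have bounded operator norm. Indeed, $\|X_J^\top X_j\|^2$ is then bounded, while $s(\log p)^{-8}\to\infty$.

\begin{theorem}\label{th:low}
Assume \eqref{A}. Let $Y$ follow model \eqref{reg}, with a design that satisfies \eqref{D} with probability tending to one. If $a\le\sigma(t^*+2\omega/\pi-3\epsilon)$, then
\[
\sup_{\hb}\ \inf_{\beta\in\Om,\ c\in\mathcal C_\beta}\P_\beta\Big(\|\hb-\beta\|^2\le\sigma^2sM^2,\ \|\hb-\beta\|_\infty\le\sigma M,\ |c^\top(\hb-\beta)|\le\sigma M\Phi(\omega)\Big)\to0 .
\]
\end{theorem}

\begin{remark}
If $s\asymp p^\vartheta$, condition \eqref{A} allows $M=s^{o(1)}$, with $\omega=\sqrt{\log s}$ and $\epsilon$ a small multiple of $\omega$. An estimator with $\|\hb-\beta\|_q^q=O_P(\sigma^qs)$ for every $q$ has sup-norm error at most $\sigma s^{o(1)}$. So the constant $2/\pi$ is still necessary if \eqref{E} is replaced by the oracle rate in all the $\ell_q$ losses studied in \cite{N19}.
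\end{remark}

Shrinkage rules obey a stronger bound, which needs no sup-norm condition.

\begin{theorem}\label{th:shr}
Assume \eqref{A} and model \eqref{seq}. If $a\le\sigma(t^*+\omega-3\epsilon)$, then
\[
\sup_{\hb\ \mathrm{shrinkage}}\ \inf_{\beta\in\Om,\ c\in\mathcal C_\beta}\P_\beta\Big(\|\hb-\beta\|^2\le\sigma^2sM^2,\ |c^\top(\hb-\beta)|\le\sigma M\Phi(\omega)\Big)\to0 .
\]
\end{theorem}

Finally, a gap above exact estimation exists even for one fixed functional and arbitrary estimators.

\begin{proposition}\label{pr:sum}
Assume \eqref{R} and model \eqref{seq}, and let $b=\log s\wedge\log(p/s)$. There is an absolute constant $\kappa>0$ such that, if $a\le\sigma(t^*+\kappa\sqrt b)$, then
\[
\inf_{\hat L}\sup_{\beta\in\Om}\P_\beta\Big(\Big|\hat L-\sum_j\beta_j\Big|>\sigma\sqrt s\,e^{\kappa^2b}\Big)\ge\frac12-o(1).
\]
\end{proposition}

\section{Optimal estimators in the sequence model}

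The distance $2\omega/\pi$ in Lemma~\ref{lem:ghost} cannot be increased.

\begin{lemma}\label{lem:leak}
Let $\omega\ge1$, $0<\epsilon\le\omega$, $d=2\omega/\pi$ and $\eta=\sqrt{\omega/\epsilon}\,\exp(-\frac23\epsilon^{3/2}\omega^{1/2})$. Let $\nu$ be a signed measure on $[0,\infty)$ with total variation at most one, and let $f=\nu*\varphi$. Then
\[
\int_{-\infty}^{-d-\epsilon}|f|\le\eta\,\max\big(\|f\|_1,\ e^{-\omega^2/2}\big).
\]
\end{lemma}

By duality, this inequality provides a correction to hard thresholding.

\begin{proposition}\label{pr:cor}
With the notation of Lemma~\ref{lem:leak}, assume $\eta\le1/2$. Let $t>0$ and $\rho=2t\eta$. There is an odd measurable function $r$ with $|r|\le\rho$ such that $\psi(x)=(x+r(x))\1(|x|>t)$ satisfies
\[
|\E\psi(\theta+\zeta)-\theta|\le\rho\,e^{-\omega^2/2}\qquad\text{whenever }|\theta|\ge t+d+\epsilon .
\]
\end{proposition}

Thus a tiny perturbation lowers the bias at distance $d$ beyond the threshold from about $e^{-d^2/2}$ to about $e^{-\pi^2d^2/8}$. Take $t=t^*+\epsilon$ and define
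\begin{equation}\label{est}
\hb_j=\sigma\psi(Y_j/\sigma),\qquad j=1,\dots,p.
\end{equation}

\begin{theorem}\label{th:up}
Assume \eqref{A} and model \eqref{seq}, and let $a\ge\sigma(t^*+2\omega/\pi+2\epsilon)$. The estimator \eqref{est} satisfies $\|\hb-Y\|_\infty\le\sigma t$. Uniformly over $\beta\in\Om$ and $c\in\R^p$, and for every fixed $q\ge1$,
\[
\E_\beta\big(c^\top(\hb-\bo)\big)^2\le o(\sigma^2)\Big(\Phi(\omega)^2\|c_{S_\beta}\|^2+\frac sp\|c\|^2\Big),\qquad \E_\beta\|\hb-\bo\|_q^q=o(\sigma^qs).
\]
If $\epsilon=o(t^*)$, its maximal squared risk over all $s$-sparse vectors is at most $(2+o(1))\sigma^2s\log(p/s)$. The same conclusions hold for hard thresholding, that is for $r=0$, when $a\ge\sigma(t^*+\omega+2\epsilon)$.
\end{theorem}

So the correction preserves the sharp global minimax constant. Taking $\omega=\sqrt{\log s}$ and $c=(1,\dots,1)$ shows that $\sum_j\beta_j$ is estimated with the oracle risk $(1+o(1))\sigma^2s$. Theorems~\ref{th:low}--\ref{th:up}, with a fixed margin and $M=\log p$, give our main result.

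\begin{corollary}\label{cor:main}
Assume \eqref{R} and model \eqref{seq}, and fix $\epsilon>0$.
\begin{enumerate}
\item Oracle inference on $\Om$ is possible if $a\ge a^*+\epsilon\sigma$, and impossible if $a\le a^*-\epsilon\sigma$.
\item For shrinkage rules the same holds with $a^*$ replaced by $\sigma(t^*+\sqrt{\log s})$.
\item Let $a=\sigma(t^*+\alpha\sqrt{\log s})$ with $\alpha\in(0,2/\pi)$ fixed. Among estimators satisfying \eqref{E}, the best rate in probability for $c^\top(\hb-\beta)$, uniformly over $\beta\in\Om$ and $c\in\mathcal C_\beta$, is $\sigma s^{1/2-\pi^2\alpha^2/8+o(1)}$. Among those that are shrinkage rules it is $\sigma s^{1/2-\alpha^2/2+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The function $r$ does not depend on the data and can be computed in polynomial time. Taper it linearly to zero between $s$ and $2s$, average it over cells of length $1/s$, and impose the bias constraint only on a grid of mesh $1/s$ in $[t+d+\epsilon,3s]$. Each operation changes the bound on the bias by $O(t/s)=o(e^{-\omega^2/2})$, which does not affect Theorem~\ref{th:up}. What remains is a linear program with $O(s^2)$ variables and constraints.
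\end{remark}

\section{Adaptive estimators in linear regression}

The correction is tailored to the Gaussian density, so one might expect it to be fragile. However, the bias only has to be $o(\sigma/\sqrt s)$, and in regression the normal approximation is accurate to order $1/\sqrt n$. We work under the following condition, in which $K$ is a fixed constant and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

\medskip\noindent{\bf Condition (B).} The rows of $X$ are $x_i^\top/\sqrt n$, where the $x_i$ are i.i.d., $\E x_ix_i^\top=\mathbb I_p$, and $\|v^\top x_i\|_{\psi_2}\le K\|v\|$ for all $v$. The $\xi_i$ are i.i.d.\ with mean zero, variance one and $\|\xi_i\|_{\psi_2}\le K$. Moreover $n\ge s(\log p)^7$.

\medskip
Our procedure uses the square-root Lasso \cite{BCW}, a debiasing step \cite{ZZ} on a split sample as in \cite{NT}, and a count in the spirit of \cite{BH}. Its only input besides the data is a fixed $\epsilon\in(0,1]$.
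\begin{enumerate}
\item Let $n_1=\lceil n/\log^2p\rceil$. Let $(A,y)$ be the first $n_1$ rows of $(X,Y)$, multiplied by $\sqrt{n/n_1}$. With $\lambda=(\log p)/\sqrt{n_1}$, set
\[
\tilde\beta\in\arg\min_b\ \|y-Ab\|+\lambda\|b\|_1,\qquad \hat\sigma=(1-\log^{-2}p)\,\|y-A\tilde\beta\|/\sqrt n .
\]
\item With $(X',Y')$ the remaining rows, set $Z=\tilde\beta+\frac{n}{n-n_1}X'^\top(Y'-X'\tilde\beta)$.
\item Put $t_k=\sqrt{2\log(p/k)}$. Let $\hat k$ be the largest power of two $k\in[4,p/\log p]$ for which at least $k$ of the $|Z_j|$ exceed $\hat\sigma(t_k+\epsilon)$. If there is none, return $\hb=0$.
\item Return $\hb_j=\hat\sigma\psi_{\hat k}(Z_j/\hat\sigma)$. Here $\psi_k$ is the function of Proposition~\ref{pr:cor} for $t=t_k+2\epsilon$ and $\omega=\sqrt{\log k}$, convolved with a fixed smooth even density supported on $[-\epsilon,\epsilon]$. We take $r=0$ if $\eta>1/2$.
\end{enumerate}

\begin{theorem}\label{th:reg}
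Assume \eqref{R} and (B), and let $a\ge a^*+5\epsilon\sigma$. Then $\hb$ achieves oracle inference on $\{\beta\in\Om:|S_\beta|=s\}$. Uniformly over this set and over $c\in\mathcal C_\beta$,
\[
c^\top(\hb-\beta)/\hat\sigma\to\mathcal N(0,1)\quad\text{in distribution.}
\]
If $\hat k$ is replaced by $s$, the same holds on all of $\Om$.
\end{theorem}

Under (B), Bernstein's inequality gives $\max_{j,k}|X_j^\top X_k-\1(j=k)|=O_P(\sqrt{(\log p)/n})$. Hence \eqref{D} holds with probability tending to one, and Theorem~\ref{th:low} applies.

\begin{corollary}
Assume \eqref{R} and (B), with Gaussian noise. For every fixed $\epsilon>0$, oracle inference on $\Om$ in model \eqref{reg} is possible if $a\ge a^*+\epsilon\sigma$, and impossible if $a\le a^*-\epsilon\sigma$.
\end{corollary}

\section{Conclusion}

Oracle inference has its own phase transition, strictly between exact estimation and exact support recovery. We located it up to an arbitrarily small multiple of the noise level, for estimators with the usual sup-norm rate and for orthogonal or isotropic designs. In the sequence model, selecting and refitting cannot reach it. We have not determined the sharp constant when the sup-norm is left uncontrolled, and for correlated designs we have only the lower bound.

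\appendix
\section*{Appendix}

We take $\sigma=1$ except in the last proof, and $p$ large. Under \eqref{A}, call a sequence \emph{negligible} if it is $o(M^{-k})$ for every $k$. Then $e^{-x/C}$ is negligible when $x$ is any of $\epsilon^{3/2}\omega^{1/2}$, $\epsilon\omega$, $\omega^2$, $\epsilon t^*$, $t^{*2}$. Also $1/\epsilon\le\omega^{1/3}$, and $\omega$, $t^*$ and $\epsilon\omega$ are at most $\log p\le M$. We will use
\begin{equation}\label{null}
p\,\varphi(t^*-\epsilon)\ge s\,e^{\epsilon t^*/2}/C .
\end{equation}

Fourier transforms are $\hat f(\tau)=\int e^{i\tau x}f(x)\,dx$. Both lemmas use the function $\Lambda(\tau)=(\tau^2\wedge\omega^2)/2$, for which
\[
\frac1\pi\int_\R\frac{\Lambda(\tau)}{\tau^2}\,d\tau=\frac{2\omega}\pi=d .
\]
For $z$ in the upper half-plane, define
\[
H(z)=\frac{\omega^2}2+\frac1{2\pi i}\int_{-\omega}^\omega\frac{\tau^2-\omega^2}{\tau-z}\,d\tau
=\frac{z^2}2-\frac i{2\pi}\Big(2\omega z+(\omega^2-z^2)\log\frac{\omega+z}{\omega-z}\Big).
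\]
This function is holomorphic and extends continuously to $\R$, where $H(-\tau)=\overline{H(\tau)}$. Its real part is the Poisson integral of $\Lambda$. Hence $0\le\operatorname{Re}H\le\omega^2/2$, and $\operatorname{Re}H=\Lambda$ on $\R$. On $\R$, the derivative $H'$ has only logarithmic singularities, at $\pm\omega$, and is $O(\tau^{-2})$ at infinity. By scaling, $\|H'\|_2=C\omega^{3/2}$. Expanding the logarithm gives, for $|z|\le\omega$,
\begin{equation}\label{H}
H(z)=\frac{z^2}2-idz+iR(z),\qquad R(z)=\frac{2\omega^2}\pi\sum_{k\ge1}\frac{(z/\omega)^{2k+1}}{4k^2-1},\qquad |R(z)|\le\frac{|z|^3}{\pi\omega}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ghost}}]
Choose $c_0$ with $12e\,c_0^{2/3}\le e^{-3}$, and let $m=\lfloor c_0\epsilon^{3/2}\omega^{1/2}\rfloor\ge1$. Let $\chi$ be the density of the sum of $m+2$ independent uniform variables on $[0,\epsilon/(m+2)]$. Put $\lambda=2(m+2)/\epsilon\le6m/\epsilon\le\omega$. Then $|\hat\chi(\tau)|\le(1\wedge\lambda/|\tau|)^{m+2}$, so
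\begin{equation}\label{chi}
\int|\hat\chi(\tau)|\,|\tau|^k\,d\tau\le4\lambda^{k+1}\quad(0\le k\le m),\qquad \|\hat\chi\|_2\le2\omega^{1/2},\qquad\|\hat\chi'\|_2\le\epsilon\|\hat\chi\|_2\le2\omega^{3/2}.
\end{equation}
Define the real function $g$ by $\hat g=\hat\chi e^H$. The factor $e^H$ is bounded and holomorphic in the upper half-plane, so $g$ vanishes on $(-\infty,0)$ by the Paley--Wiener theorem. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le C\omega^{3/2}e^{\omega^2/2}.
\]

Let $F(x)=(g*\varphi)(x-d)$. Then $\hat F=\hat\chi\Psi$, where $\Psi(\tau)=\exp(H(\tau)-\tau^2/2+id\tau)$. We have $|\Psi(\tau)|=e^{-(\tau^2-\omega^2)_+/2}\le1$, and hence $\|\Psi'\|_2\le C\omega^{3/2}$. With \eqref{chi}, this gives $\|F\|_\infty\le\omega$, $\|F\|_2\le C\omega^{1/2}$ and $\|xF\|_2\le C\omega^{3/2}$.

By \eqref{H}, $\Psi=e^{iR}$ on $[-\omega,\omega]$. Let $P$ be the Taylor polynomial of $e^{iR}$ of degree $m-1$ at zero, and let $\varrho=(m\omega)^{1/3}\le\omega$. On the disc $|z|\le\varrho$ we have $|e^{iR}|\le e^m$, so the $k$th Taylor coefficient has modulus at most $e^m\varrho^{-k}$. For $|\tau|\le\varrho/2$ we sum the tail of the series. For $|\tau|>\varrho/2$ we bound $|\Psi|$ and $|P|$ separately. In both cases
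\[
|\Psi(\tau)-P(\tau)|\le3\,(2e|\tau|/\varrho)^m .
\]
Define $F_0$ by $\hat F_0=\hat\chi P$. It is a real linear combination of derivatives of $\chi$, so it vanishes outside $[0,\epsilon]$. Since $P(0)=1$ and $P'(0)=0$, it has integral $1$ and first moment $\epsilon/2$. Let $F_1=F-F_0$. By \eqref{chi} and $\lambda/\varrho\le6c_0^{2/3}$,
\[
\|F_1\|_\infty\le2\omega\,(2e\lambda/\varrho)^m\le2\omega e^{-3m}.
\]
For $|x|>L=\omega e^{2m}$ we have $F_1=F$. Therefore
\[
\|F_1\|_1\le2L\|F_1\|_\infty+\sqrt{2/L}\,\|xF\|_2\le C\omega^2e^{-m}.
\]
Take $f_0=F_0(\cdot+d)$ and $f_1=F_1(\cdot+d)$. The remaining bounds follow from those on $F$, since $\|F_0\|_\infty\le3\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:low}}]
Divide $X$, $Y$ and $\sigma$ by $1+1/\log p$, double $M$, and rescale $\beta$. Since $\epsilon\ge(\log p)^{-1/6}$, we may then assume that $\|X_j\|\le1$, $\sigma=1$ and $a\le t^*+2\omega/\pi-2.7\epsilon$. We condition on $X$. The prior below does not depend on $X$, and all bounds are uniform over estimators and over designs satisfying \eqref{D}.

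\emph{Step 1: the prior.} Apply Lemma~\ref{lem:ghost} with $\omega-\epsilon$ in place of $\omega$. Put
\[
a'=t^*+\frac2\pi(\omega-\epsilon)-2\epsilon\ge a,\qquad G(\theta)=g(\theta-a')-g(-\theta-a').
\]
Then $G*\varphi=u+u_1$, where $u(x)=f_0(x-a')-f_0(-x-a')$ and $\|u_1\|_1$ is negligible. The function $u$ vanishes for $|x|>t^*-\epsilon$, and
\begin{equation}\label{u}
\|u\|_\infty\le C\omega,\qquad\|u\|_1\le C\log p,\qquad m_0:=\int xu(x)\,dx=2t^*-3\epsilon\ge t^*\ge1.
\end{equation}
Let the $\beta_j$ be i.i.d. With probability $\pi_0=s/(2p)$ they are drawn from $|G|/\|G\|_1$, and otherwise they are zero. Then $\beta\in\Om\setminus\{0\}$ with probability tending to one. The labels $\ell_j=\operatorname{sign}G(\beta_j)$ are independent and centered, and they vanish outside $S_\beta$. We use the contrast $c=\ell/\|\ell\|$. Put $\mu=s/(2\|G\|_1)$. Then
\begin{equation}\label{mu}
\sqrt s/\mu\le\sqrt s\,\Phi(\omega)/\mu\le C\omega^2e^{-\epsilon\omega/2}\quad\text{is negligible.}
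\end{equation}
Let $\mathcal G$ be the event that $1\le|S_\beta|\le s$ and that the three inequalities of the theorem hold. It suffices to show that $\P(\mathcal G)\to0$ under this prior.

\emph{Step 2: reduction to one coordinate.} As in \cite{N19}, we reveal all the other coordinates. Let $\zeta_j=X_j^\top\xi+(1-\|X_j\|^2)^{1/2}\gamma_j$, with new independent standard normal variables $\gamma_j$. Put
\[
Z_j=\beta_j+\zeta_j,\qquad V_j=\big((\beta_k)_{k\ne j},\ \xi-X_j\zeta_j\big).
\]
Then $\zeta_j$ is standard normal, and $\beta_j,\zeta_j,V_j$ are independent. Moreover $Y=X_jZ_j+\sum_{k\ne j}X_k\beta_k+(\xi-X_j\zeta_j)$ is a function of $(Z_j,V_j)$. Define
\[
w_j=\frac{\1(\beta_j=0)}{1-\pi_0}\,\frac{u(\zeta_j)}{\varphi(\zeta_j)}.
\]
We have $\E|w_j|=\|u\|_1\le CM$, and $(s/p)\|w_j\|_\infty$ is negligible by \eqref{null}. For bounded $\Gamma$,
\[
\E[\ell_j\Gamma(Z_j,V_j)]=\frac\mu p\,\E\int\Gamma(x,V_j)\,(u+u_1)(x)\,dx,
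\]
and therefore
\begin{equation}\label{key}
\Big|\E[\ell_j\Gamma(Z_j,V_j)]-\frac\mu p\E[w_j\Gamma(Z_j,V_j)]\Big|\le\frac\mu p\|\Gamma\|_\infty\|u_1\|_1 .
\end{equation}

\emph{Step 3: a smoothed indicator of $\mathcal G$.} Let $[x]_M$ be the projection of $x$ onto $[-M,M]$. Define
\begin{gather*}
T=\sum_j\ell_j[\beta_j-\hb_j]_M,\qquad N=\sum_j\1(|\beta_j-\hb_j|>M),\\
\mathcal A=\big\{|\{j:|\hb_j|>M^{-3}\}|\le2sM^8\big\},\qquad W=\1_{\mathcal A}\Big(1-\frac{10(|T|+MN)}\mu\Big)_+ .
\end{gather*}
On $\mathcal G$, the event $\mathcal A$ holds, $N=0$, and $|T|=o(\mu)$ by \eqref{mu}. So $\P(\mathcal G)\le2\E W$. Define $W_j$ like $W$, with the $j$th terms removed from $T$ and $N$. Then $|W-W_j|\le20M/\mu$. Both $W_j$ and $h_j=[Z_j-\hb_j]_{2M}$ are functions of $(Z_j,V_j)$. We estimate
\[
J=\E\Big[W\sum_j\ell_jh_j\Big]
\]
in two ways.

\emph{Step 4: upper estimate.} For each $j$,
\[
\big|h_j-[\beta_j-\hb_j]_M-\zeta_j\big|\le4M\1(|\beta_j-\hb_j|>M)+4|\zeta_j|\1(|\zeta_j|>M).
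\]
If $W>0$, then $|T|+4MN\le0.4\mu$. Also $\E(\sum_j\ell_j\zeta_j)^2=s/2$, and $p\,\E|\zeta|\1(|\zeta|>M)\to0$. Hence
\begin{equation}\label{Jup}
J\le0.4\,\mu\,\E W+o(\mu).
\end{equation}

\emph{Step 5: lower estimate.} Replacing $W$ by $W_j$ in the $j$th term changes $J$ by $O(sM^2/\mu)$. Applying \eqref{key} with $\Gamma=h_jW_j$ costs at most $2M\mu\|u_1\|_1$ in total. Replacing $W_j$ by $W$ again costs $O(M^3)$. All three errors are $o(\mu)$, so
\[
J=\frac\mu p\,\E\Big[W\sum_jw_jh_j\Big]+o(\mu).
\]
If $w_j\ne0$, then $Z_j=\zeta_j\in[-M,M]$, so $|h_j-\zeta_j|\le M^{-3}+3M\1(|\hb_j|>M^{-3})$. Since $W$ vanishes outside $\mathcal A$, replacing $h_j$ by $\zeta_j$ costs at most
\[
\mu\big(CM^{-2}+6M^9(s/p)\|w_1\|_\infty\big)=o(\mu).
\]
Thus $J=\mu\E[W\bar w]+o(\mu)$, where $\bar w=p^{-1}\sum_jw_j\zeta_j$ has mean $m_0$.

We now bound the variance of $\bar w$. For $j\ne k$, the correlation of $\zeta_j$ and $\zeta_k$ is $X_j^\top X_k$. By \eqref{D}, at most $p(s+1)$ pairs have $j=k$ or $|X_j^\top X_k|>(\log p)^{-4}$. For these pairs the covariance of $w_j\zeta_j$ and $w_k\zeta_k$ is at most $t^{*2}\|w_1\|_\infty\|u\|_1$, so their total contribution is negligible. For any other pair, the joint density of $(\zeta_j,\zeta_k)$ on $[-t^*,t^*]^2$ is $\varphi(x)\varphi(y)(1+O(\log^{-3}p))$. The covariance is then at most $Ct^{*2}\|u\|_1^2\log^{-3}p=o(m_0^2)$, by \eqref{u}.

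Hence $\bar w/m_0\to1$ in $L^2$, and $J=\mu m_0(\E W+o(1))$. Since $m_0\ge1$, comparison with \eqref{Jup} gives $\E W\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:shr}}]
Let the $\beta_j$ be i.i.d., equal to $a'=t^*+\omega-3\epsilon$ with probability $s/(2p)$ and to zero otherwise. Write $S=S_\beta$, so that $1\le|S|\le s$ with probability tending to one. Let $c_j=|S|^{-1/2}$ on $S$, and let $I=[t^*-2\epsilon,t^*-\epsilon]$. The number of $j\in S$ with $Y_j\in I$ is binomial with mean
\[
\mu=\frac s2\,\P(\omega-2\epsilon\le\zeta\le\omega-\epsilon)\ge\frac{s\,\varphi(\omega-2\epsilon)}{C\omega},
\]
where we used $1/\omega\le\epsilon$. In particular $\sqrt s\,\Phi(\omega)/\mu$ is negligible.

If $|S|\le s$ and $\|\hb-\beta\|^2\le sM^2$, then at most $2sM^2$ coordinates satisfy $|\hb_j|>1$. Call the latter event $\mathcal A$. It depends only on $Y$. For $Y_j\in I$, \eqref{null} gives
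\[
\P(\beta_j\ne0\mid Y)\le Ce^{-\epsilon t^*/2}\varphi(\omega-2\epsilon).
\]
Therefore $\E\big[\1_{\mathcal A}\,|\{j\in S:Y_j\in I,\ |\hb_j|>1\}|\big]=o(\mu)$. So on $\mathcal A$, at least $\mu(1-o_P(1))$ indices $j\in S$ have $Y_j-\hb_j\ge1$.

For a shrinkage rule, every index has $Y_j-\hb_j\ge-(-Y_j)_+$, and
\[
\E\sum_{j\in S}(-Y_j)_+\le s\varphi(a')\le s\varphi(\omega-2\epsilon)e^{-t^{*2}/8}=o(\mu).
\]
Finally, $\sum_{j\in S}\xi_j=O_P(\sqrt s)=o_P(\mu)$. Thus on $\mathcal A$, outside an event of vanishing probability,
\[
c^\top(\beta-\hb)\ge\frac{\mu}{2\sqrt s}>M\Phi(\omega).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:sum}}]
Let $\kappa\le1/20$, $\omega=\sqrt b/2$, $\epsilon=\omega/4$ and $a'=t^*+2\kappa\omega$. Apply Lemma~\ref{lem:ghost} with these $\omega$ and $\epsilon$, and define $G$, $u$, $u_1$ from $a'$ as in Step~1 above. Then $u$ vanishes for $|x|>t^*-\omega/4$, and $\int xu\ge t^*$. By H\"older's inequality and \eqref{R},
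\[
\int u_1^2(1+|x|)^{3/2}\le\big(\|u_1\|_\infty\|u_1\|_1\big)^{1/4}\Big(\int u_1^2(1+|x|)^2\Big)^{3/4}\le e^{-c_1\omega^2}
\]
for an absolute constant $c_1>0$. Put $\mu=\sqrt s\,e^{2\kappa^2b}$, so that $\mu\|G\|_1\le s/4$. Consider two priors with i.i.d.\ coordinates. On $\{|\theta|\ge a'\}$ they have the densities
\[
\frac1p\Big(\frac s{16}(1+|\theta|-a')^{-3/2}+\mu\big(|G(\theta)|\pm G(\theta)\big)\Big),
\]
and the remaining mass is at zero. Both densities have the same integral, which is at most $s/(2p)$. So both priors concentrate on $\Om$.

The marginal densities $m_\pm$ of $Y_j$ differ by $(2\mu/p)(u+u_1)$. On the support of $u$ we have $pm_-\ge p\varphi/2\ge se^{\omega^2/2}/C$. Using the null component for $|x|\le t^*$ and the heavy-tailed component elsewhere, we also have
\[
pm_-(x)\ge s\,e^{-(2\kappa\omega+1)^2/2}(1+|x|)^{-3/2}/C\qquad\text{for all }x.
\]
Consequently, if $\kappa$ is small enough,
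\[
p\int\frac{(m_+-m_-)^2}{m_-}\le Ce^{16\kappa^2\omega^2}\Big(\omega^3e^{-\omega^2/2}+e^{(2\kappa\omega+1)^2/2-c_1\omega^2}\Big)\to0 .
\]
So the total variation distance between the two laws of $Y$ tends to zero.

Let $L_0=\sum_jY_j\1(|Y_j|>t^*)$. Under either prior, $\sum_j\beta_j-L_0$ has variance at most $Cs\log p=o(\mu^2)$. Its two means differ by $2\mu\int_{-t^*}^{t^*}x(u+u_1)\ge\mu$. Consider the test that compares $\hat L-L_0$ with the midpoint of these means. Up to an event of vanishing probability, it is correct whenever $|\hat L-\sum_j\beta_j|\le\sqrt s\,e^{\kappa^2b}=o(\mu)$. Its two error probabilities sum to at least $1-o(1)$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:leak}}]
Put $B=\max(\|f\|_1,e^{-\omega^2/2})$. On $\R$,
\[
|\hat\nu(\tau)|\le1\wedge\|f\|_1e^{\tau^2/2}\le Be^{\Lambda(\tau)}.
\]
The function $\hat\nu e^{-H}$ is bounded and holomorphic in the upper half-plane, and continuous up to $\R$. By the Phragm\'en--Lindel\"of principle, $|\hat\nu|\le Be^{\operatorname{Re}H}$ in the whole half-plane.

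Since $\Lambda(x)-x^2/2$ is concave, $\Lambda(x+\tau)+\Lambda(x-\tau)\le2\Lambda(x)+\tau^2$. Integrate this against the Poisson kernel and use that $\Lambda$ is even. With \eqref{H} we obtain, for $0<y\le\omega$,
\[
\operatorname{Re}H(\tau+iy)\le\operatorname{Re}H(iy)+\frac{\tau^2}2\le dy+\frac{y^3}{\pi\omega}+\frac{\tau^2-y^2}2 .
\]
As $\hat f(z)=\hat\nu(z)e^{-z^2/2}$, it follows that $|\hat f(\tau+iy)|\le Be^{dy+y^3/(\pi\omega)}$. For $|\tau|>2\omega$, the bound $\operatorname{Re}H\le\omega^2/2$ also gives $|\hat f(\tau+iy)|\le Be^{-\tau^2/4}$. Moving the Fourier inversion integral to the line $\R+iy$ yields
\[
|f(x)|\le\frac{e^{xy}}{2\pi}\int|\hat f(\tau+iy)|\,d\tau\le\omega B\exp\Big((x+d)y+\frac{y^3}{\pi\omega}\Big).
\]
Integrate over $x\le-d-\epsilon$, take $y=\sqrt{\epsilon\omega}$, and use $1-1/\pi>2/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:cor}}]
Let $r$ range over the ball of radius $\rho$ in $L^\infty(t,\infty)$, extended as an odd function. This ball is convex and weak$^*$ compact. Let $\nu$ range over the signed measures on $[t+d+\epsilon,\infty)$ with total variation at most one, and put $f=\nu*\varphi$. The integrated bias is
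\[
J(r,\nu)=\int\big(\E\psi(\theta+\zeta)-\theta\big)\,\nu(d\theta)=-\int_{-t}^txf(x)\,dx+\int_t^\infty r(x)\big(f(x)-f(-x)\big)\,dx .
\]
It is affine and weak$^*$ continuous in $r$, and linear and norm continuous in $\nu$.

Fix $\nu$, and set $I_-=\int_{-\infty}^t|f|$ and $I_+=\int_t^\infty|f|$. Lemma~\ref{lem:leak} gives $I_-\le\eta(I_-+I_++e^{-\omega^2/2})$, and hence $I_-\le2\eta(I_++e^{-\omega^2/2})$. Choose $r=-\rho\operatorname{sign}f$ on $(t,\infty)$. Since $\rho\le t$,
\[
J(r,\nu)\le tI_--\rho I_+\le\rho e^{-\omega^2/2}.
\]
By Sion's minimax theorem \cite{Sion}, $\min_r\sup_\nu J=\sup_\nu\min_rJ\le\rho e^{-\omega^2/2}$. Take a minimizing $r$ and $\nu=\pm\delta_\theta$. Negative $\theta$ follow because $\psi$ is odd.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:up}}]
Under \eqref{A}, $\eta$ and $\rho$ are negligible. We have $|\psi(x)-x|\le t$ everywhere, and $|\psi(x)-x|\le\rho$ for $|x|>t$. The coordinates of $\Delta=\hb-\bo$ are independent. For $j\in S_\beta$, we have $\Delta_j=\psi(Y_j)-Y_j$, so
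\[
|\E\Delta_j|\le\rho e^{-\omega^2/2},\qquad\E|\Delta_j|^q\le\rho^q+t^qe^{-d^2/2}=o(1).
\]
For $j\notin S_\beta$, we have $\Delta_j=\psi(\xi_j)$, so
\[
\E\Delta_j=0,\qquad\E|\Delta_j|^q\le C_qt^qe^{-t^2/2}\le C_qt^qe^{-\epsilon t^*}\frac sp=o(s/p).
\]
Summing over $j$ gives the $\ell_q$ bound. Moreover,
\[
\E(c^\top\Delta)^2\le\rho^2\Phi(\omega)^2\|c_{S_\beta}\|^2+\sum_jc_j^2\,\E\Delta_j^2,
\]
which gives the bound for contrasts. For an arbitrary $s$-sparse vector, each active coordinate has risk at most $(t+1)^2$, and the others contribute $o(s)$ in total. This proves the global bound.

For hard thresholding only the bias changes. If $|\beta_j|\ge t+\omega+\epsilon$, then $|\E\Delta_j|\le te^{-\epsilon\omega}e^{-\omega^2/2}$, and $te^{-\epsilon\omega}$ is negligible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:reg}}]
Constants may depend on $K$ and $\epsilon$. Write $S=S_\beta$ and $d=\frac2\pi\sqrt{\log s}$. We use the matrix deviation inequality \cite[Theorem 9.1.1]{Ver}. It states that if $A$ has $N$ rows $x_i^\top/\sqrt N$ as in (B), and $\mathcal T$ is a set of unit vectors, then
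\begin{equation}\label{dev}
\E\sup_{v\in\mathcal T}\big|\|Av\|-1\big|\le CN^{-1/2}\,\E\sup_{v\in\mathcal T}|\gamma^\top v|,\qquad\gamma\sim\mathcal N(0,\mathbb I_p).
\end{equation}

\emph{Step 1: the pilot.} This is the standard analysis of the square-root Lasso. Put $w=y-A\beta$ and $h=\tilde\beta-\beta$. Then $\|w\|=\sigma\sqrt n\,(1+O_P(n_1^{-1/2}))$. With probability tending to one, Bernstein's inequality gives $\|A^\top w\|_\infty\le\lambda\|w\|/2$, and \eqref{dev} gives $\|Av\|\ge\|v\|/2$ whenever $\|v\|_1\le4\sqrt s\|v\|$. On this event, convexity and the definition of $\tilde\beta$ imply
\[
-\frac\lambda2\|h\|_1\le\|w-Ah\|-\|w\|\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1).
\]
Hence $\|h\|_1\le4\sqrt s\|h\|$. Expanding $\|w-Ah\|^2$ then gives
\[
\|h\|^2/4\le\|Ah\|^2\le6\lambda\sqrt s\,\|w\|\,\|h\|+\lambda^2s\|h\|^2 .
\]
Since $\lambda^2s\le\log^{-3}p$, we get $\|h\|\le C\lambda\sqrt s\|w\|$ and $\|w-Ah\|=\|w\|(1+O(\log^{-3}p))$. So, with probability tending to one,
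\begin{equation}\label{pilot}
\|h\|^2\le C\sigma^2n\log^{-3}p,\qquad1\le\sigma/\hat\sigma\le1+2\log^{-2}p .
\end{equation}
In Steps 2--5 we condition on the first $n_1$ rows, assume \eqref{pilot}, and choose units so that $\hat\sigma=1$. In these units $|\beta_j|\ge t^*+d+5\epsilon$ on $S$.

\emph{Step 2: the debiased vector.} With $v=-h/\sqrt n$,
\[
Z-\beta=\sum_{i>n_1}U_i,\qquad U_i=\frac{\sqrt n}{n-n_1}\big(\sigma\xi_ix_i+(x_ix_i^\top-\mathbb I_p)v\big).
\]
The $U_i$ are i.i.d.\ and centered. For every $b\in\R^p$, the sub-exponential norm of $b^\top U_i$ is at most $C\|b\|/\sqrt n$. The variance $\tau_j^2$ of $Z_j$ lies in $[1,1+C\log^{-2}p]$. By Bernstein's inequality, for $0\le x\le3\sqrt{\log p}$,
\begin{equation}\label{tail}
\P(|Z_j-\beta_j|\ge x)\le2\exp\Big(-\frac{x^2}{2(\tau_j^2+Cx/\sqrt n)}\Big)\le3e^{-x^2/2}.
\end{equation}
The same bound holds with $Z_j-U_{ij}$ in place of $Z_j$.

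\emph{Step 3: the choice of $\hat k$.} Suppose $|S|=s$. If some $k\ge2s$ passes the test that defines $\hat k$, then $|Z_j|>t_k+\epsilon$ for at least $k/2$ null coordinates. By \eqref{tail} and Markov's inequality, this has probability at most $6e^{-\epsilon t_k}$. The sum of these bounds over powers of two $k\le p/\log p$ tends to zero. On the other hand, \eqref{tail} shows that the power of two in $(s/4,s/2]$ passes with probability tending to one.

The interval $(s/4,2s)$ contains at most three powers of two. So it suffices to treat a deterministic $k$ in this interval and any $\beta\in\Om$. This also covers $k=s$. For such $k$, we have $t_k=t^*+o(1)$ and $\sqrt{\log k}=\sqrt{\log s}+o(1)$, and $\rho\to0$ by \eqref{R}.

\emph{Step 4: norms.} Put $D(x)=\psi_k(x)-x$ and $t=t_k+2\epsilon$. The smoothing density is even, so $D$ is its convolution with $\psi(x)-x$. Hence $D$ and its first three derivatives are bounded in absolute value by $C(\rho+t\1(|x|\le t+\epsilon))$. By \eqref{tail}, uniformly over $j\in S$ and $i>n_1$,
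\begin{equation}\label{small}
\E D(Z_j)^2+\E D'(Z_j-U_{ij})^2\le C(\rho^2+t^2e^{-d^2/2})=o(1).
\end{equation}
Thus $\|\hb_S-Z_S\|^2=o_P(s)$. Next, $\|\hb-\beta\|_\infty\le t+\|Z-\beta\|_\infty=O_P(\sqrt{\log p})$. The function $\psi_k$ vanishes on $[-t_k-\epsilon,t_k+\epsilon]$. So the expected number of $j\notin S$ with $\hb_j\ne0$ is at most $6se^{-\epsilon t_k}=o(s/\log p)$. Hence $\|\hb_{S^c}\|^2=o_P(s)$.

\emph{Step 5: contrasts.} For $c\in\mathcal C_\beta$, let $Q=c^\top(\hb-Z)=\sum_{j\in S}c_jD(Z_j)$. We first bound its mean. Lindeberg's replacement argument gives
\[
|\E D(Z_j)-\E D(\beta_j+\tau_j\zeta)|\le C\|D'''\|_\infty\sum_i\E|U_{ij}|^3\le Ct/\sqrt n=o(s^{-1/2}).
\]
By Proposition~\ref{pr:cor}, $|\E D(\theta+\zeta)|\le\rho/\sqrt k$ whenever $|\theta|\ge t+\frac2\pi\sqrt{\log k}+2\epsilon$. For $j\in S$, this includes every $\theta$ within $\epsilon/2$ of $\beta_j$. Write $\tau_j\zeta$ as a sum of independent normal variables with variances $1$ and $\tau_j^2-1\le C\log^{-2}p$. Then
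\[
|\E D(\beta_j+\tau_j\zeta)|\le\rho/\sqrt k+2te^{-(\log p)^2/C}=o(s^{-1/2}).
\]
Since $\|c\|_1\le\sqrt s$, we get $\E Q\to0$.

For the variance, let $Q_i=\sum_jc_jD(Z_j-U_{ij})$, which does not depend on $U_i$. By Taylor's formula,
\[
Q-Q_i=\sum_jc_jD'(Z_j-U_{ij})\,U_{ij}+O\Big(t\sum_j|c_j|U_{ij}^2\Big).
\]
In the first sum the coefficients are independent of $U_i$, so its second moment is $o(1/n)$ by \eqref{small}. The remainder has second moment at most $Ct^2s/n^2$. The Efron--Stein inequality gives
\[
\operatorname{Var}Q\le\sum_i\E(Q-Q_i)^2\le o(1)+Ct^2s/n\to0 .
\]
Hence $Q=o_P(1)$.

\emph{Step 6: comparison with the oracle.} Return to the original units, and put $B=\sigma n^{-1/2}\sum_{i>n_1}\xi_ix_i$. Each of the following has second moment $o(\sigma^2)$, uniformly over $c\in\mathcal C_\beta$:
\begin{itemize}
\item $c^\top(Z-\beta-B)$, given first rows that satisfy \eqref{pilot}, by Step 2;
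\item $c^\top(B-\sigma X^\top\xi)$, because $n_1/n\to0$;
\item $c^\top(\bo-\beta-\sigma X^\top\xi)$, given $X$, on an event where $X_S^\top X_S$ is within $o(1)$ of the identity in operator norm. By \eqref{dev}, this event can be chosen with probability tending to one.
\end{itemize}
Hence $c^\top(Z-\bo)=o_P(\sigma)$. Summing the same bounds over the coordinate vectors of $S$ gives $\|Z_S-\bo_S\|^2=o_P(\sigma^2s)$. With Steps 4 and 5, this proves \eqref{E} and \eqref{N}. Finally,
\[
c^\top(\hb-\beta)/\hat\sigma=n^{-1/2}\sum_i\xi_i\,c^\top x_i+o_P(1),
\]
and the Berry--Esseen theorem gives the uniform normal limit.
\end{proof}

\end{document}
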